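# Asynchronous iterations with flexible communication: critical contraction factors for symmetric inner iterations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study asynchronous inner/outer iterations in which every inner iterate may be used by the other processors. The outer operator, linear or nonlinear, is a P-contraction with factor $\beta$ for inner-product norms on the blocks. The inner iterations are affine and stationary, with self-adjoint iteration matrices whose spectra lie in $[0,1-1/\kappa]$. We determine how small $\beta$ must be for all such iterations to converge.

For arbitrary delays and arbitrary numbers of inner steps, the critical value is $(2+o(1))/\sqrt{\ln\kappa}$. It has order $1/\ln\ln\kappa$ if messages are read in order. For unrestricted $\kappa$, it has order $1/\sqrt{\ln\tau}$ if delays and idle periods are at most $\tau$, and it tends to $1/\sqrt2$ as the inner loops become exact. The matching counterexamples are symmetric positive definite linear systems with two blocks.

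*MSC:* 65Y05; 65F10; 65H10

*Keywords:* Asynchronous iterations; Flexible communication; Two-stage methods; Contracting operators; Message order

## 1. Introduction

An asynchronous iteration lets each processor work with whatever data have reached it. When a local subproblem is itself solved iteratively, it is natural to release the inner iterates as they appear, rather than at the end of the inner loop. This is called flexible communication. Its rationale is that an inner iterate improves on its predecessor. The improvement, however, is towards the solution of a subproblem built from old data, and need not be towards the global solution.

The classical theory rests on contraction in a weighted maximum norm; see [2,4,6,13] and, for recent rate estimates, [5,10]. Flexible communication is well understood in the presence of a partial ordering [18]. For M-matrices and H-matrices with suitable splittings, any number of inner steps may be used [8,11,12].

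El Baz, Frommer and Spiteri [8] extended the method to general contracting operators, under two hypotheses. The first is a norm constraint on the errors of the intermediate values. It involves the unknown solution, and it is still assumed in the later account [7]. The second is that the inexact outer step remains a contraction. For outer factor $\beta$, inner factor $1-1/\kappa$ and a single inner step, the estimate in [8, Lemma 1] ensures this only for $\beta<1/(2\kappa-1)$. The block diagonal dominance condition of Ubl and Hale [22] also requires $\beta=O(1/\kappa)$ when expressed through $\beta$ and $\kappa$ alone.

This paper asks what contraction alone guarantees. We treat P-contractions for inner-product norms on the blocks, combined with affine, stationary, self-adjoint inner iterations with spectrum in $[0,1-1/\kappa]$. Nothing is assumed about the errors of the intermediate values. The critical value of $\beta$, taken over all dimensions and all numbers of processors, is as follows.

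| Class of iterations | Critical contraction factor |
|---|---|
| arbitrary delays and message order | $(2+o(1))/\sqrt{\ln\kappa}$ |
| arbitrary delays, messages read in order | $\Theta(1/\ln\ln\kappa)$ |
| delays and idle periods at most $\tau$, any $\kappa$ | $\Theta(1/\sqrt{\ln\tau})$ |
| inner loops of relative accuracy $\theta$, any $\kappa$ | tends to $1/\sqrt2$ as $\theta\to0$ |

On the positive side, the admissible inner condition number grows from order $1/\beta$ to $e^{(4+o(1))/\beta^2}$. For example, $\beta\le0.35$ suffices when $\kappa=10^8$. On the negative side, no positive contraction factor is small enough for all inner iterations, even with two processors and a symmetric positive definite matrix. The order of the messages plays no role in the classical convergence theorem, but here it changes the order of magnitude of the threshold. Finally, the last line isolates the cost of flexible communication, since the limit is 1 when only completed inner loops are communicated.

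Several tools come from elsewhere. The bound $O(\sqrt{\ln\kappa})$ in Lemma 1 is the path length bound for quadratic gradient descent of Gupta, Balakrishnan and Ramdas [14], which we reprove with the constant that we need. Its unboundedness reflects Baillon's theorem on maximal regularity in the supremum norm [1]. Lemma 2 uses the technique of real interpolation between variation spaces [3,20], and Theorem 4 uses a duality argument of Fefferman and Stein [9]. The counterexamples draw on the reuse of old values in [6], on Milman's proof of Dvoretzky's theorem [19], and on triangular truncation [17], which Oswald [21] applied to SOR.

Section 2 presents the models and Section 3 the convergence results. Section 4 applies them to linear systems, and Section 5 proves their sharpness.

## 2. Computational and mathematical models

Let $\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_b}$, where block $i$ belongs to processor $P_i$. Each block carries a norm $\|\cdot\|_i$ induced by an inner product. We omit the subscript when the block is clear. The outer operator $H:\mathbb R^n\to\mathbb R^n$ is a *P-contraction with factor $\beta$*, that is,

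$$\|H_i(x)-H_i(x')\|_i\le\sum_{j=1}^bL_{ij}\|x_j-x_j'\|_j,\qquad L\ge0,\quad \beta=\rho(L)<1. \tag{1}$$

For each $\beta'\in(\beta,1)$ there is a vector $u>0$ with $Lu\le\beta'u$. Then $H$ contracts the norm $\|x\|_u=\max_i\|x_i\|_i/u_i$ by the factor $\beta'$, so it has a unique fixed point $x^*$.

Processor $P_i$ approximates $H_i(\tilde x)$ by a stationary iteration with matrix $R_i$. Throughout the paper we assume

$$R_i\text{ is self-adjoint for }\|\cdot\|_i,\qquad \operatorname{spec}R_i\subset[0,1-1/\kappa]. \tag{2}$$

We call $\kappa\ge1$ the *inner condition number*.

**Algorithm 1.** (Flexible communication, pseudocode for processor $P_i$)

```
repeat until convergence
  for j = 1, ..., b
    read x̃_j, some value written by P_j
  repeat any positive number of times
    x_i ← R_i x_i + (I − R_i) H_i(x̃)
    write x_i
```

As Section 4 illustrates, an inner step does not require the evaluation of $H_i$. In the mathematical model, $k$ counts inner steps and $J_k$ is the set of active processors:

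$$x_i^{k+1}=\begin{cases}R_ix_i^k+(I-R_i)H_i\big(x_1^{s_{i1}(k)},\dots,x_b^{s_{ib}(k)}\big)&\text{if }i\in J_k,\\ x_i^k&\text{otherwise.}\end{cases} \tag{3}$$

We always assume that each $i$ belongs to infinitely many $J_k$, that $0\le s_{ij}(k)\le k$, and that $s_{ij}(k)\to\infty$. The index $s_{ij}(k)$ is defined only when $i\in J_k$.

**Definition 1.** The iteration (3) is

* *in order* if every $s_{ij}$ is nondecreasing (values may be skipped or reused);
* *$\tau$-bounded* if $s_{ij}(k)\ge k-\tau$ and every $i$ belongs to at least one of any $\tau$ consecutive sets $J_k$;
* *$\theta$-accurate*, where $0<\theta<1$, if the steps of each processor are grouped into finite inner loops, each of which uses fixed data $\tilde x$ and reduces $\|x_i-H_i(\tilde x)\|$ to at most $\theta$ times its initial value. Intermediate values may still be read.

**Definition 2.** The *critical factor* of a class of iterations is the supremum of the numbers $\beta_0$ such that every iteration in the class with $\beta\le\beta_0$ converges to $x^*$. We write $\beta_{\rm all}(\kappa)$ and $\beta_{\rm ord}(\kappa)$ for all iterations and for in-order iterations satisfying (2). We write $\beta_{\rm bd}(\tau)$ and $\beta_{\rm acc}(\theta)$ for the $\tau$-bounded and $\theta$-accurate iterations, with $\kappa$ unrestricted.

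It is convenient to follow each processor on its own clock. Let $y_i^q$ be the error $x_i-x_i^*$ after $q$ steps of $P_i$. Let $h_i^q=H_i(\tilde x)-x_i^*$ for the data of its next step. Omitting the index $i$, we have

$$y^q=R^qy^0+(Th)^q,\qquad (Th)^q=\sum_{a=0}^{q-1}R^a(I-R)h^{q-1-a}. \tag{4}$$

**Remark 1.** The outer operator may be nonlinear, but the inner iteration is affine. Krylov inner solvers, inner iterations that are not self-adjoint, and reads of partly written blocks are outside this model.

## 3. Convergence results

Sequences are extended by zero to negative indices, and $\operatorname{TV}(f)=\sum_{q\ge0}\|f^q-f^{q-1}\|$. We put

$$\Lambda=\tfrac12\sqrt{5+\ln\kappa}+e^{-1}.$$

**Lemma 1.** *If $R$ satisfies (2), then $\sum_{a\ge0}\|R^a(I-R)z\|\le\Lambda\|z\|$ for all $z$. Consequently, in (4),*

$$\sup_q\|(Th)^q\|\le\Lambda\sup_q\|h^q\|,\qquad \operatorname{TV}(Th)\le\Lambda\operatorname{TV}(h),\qquad \limsup_q\|y^q\|\le\Lambda\limsup_q\|h^q\|. \tag{5}$$

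**Proof.** For $0\le r<1$ we have

$$\sum_{a\ge0}\big(a+\tfrac14\big)r^{2a}(1-r)^2=\frac{1+3r^2}{4(1+r)^2}\le\frac14 .$$

Let $N=\lceil\kappa\rceil$. Then $\sum_{a<N}(a+\frac14)^{-1}\le5+\ln\kappa$. By the spectral theorem and the Cauchy–Schwarz inequality, the terms with $a<N$ contribute at most $\frac12\sqrt{5+\ln\kappa}\,\|z\|$.

For $a\ge N$, the function $r^a(1-r)$ increases on $[0,\gamma]$, where $\gamma=1-1/\kappa$. The remaining terms therefore contribute at most $\gamma^N\|z\|\le e^{-1}\|z\|$.

The first bound in (5) follows by pairing (4) with a unit vector and using self-adjointness. For the second, write $h$ as a sum of single jumps. A jump $z$ produces the successive increments $R^a(I-R)z$ in $Th$. For the third, restart (4) at a late index and use the first bound. □

**Theorem 1.** *Assume (1) and (2). If $\beta\Lambda<1$, then every iteration (3) converges to $x^*$.*

**Proof.** Choose $\beta'>\beta$ with $\beta'\Lambda<1$, and a corresponding $u$. Let $M_N=\max_{k\le N}\|x^k-x^*\|_u$. All inputs used before time $N$ satisfy $\|h_i^q\|\le\beta'u_iM_N$. By (4) and (5), $M_N\le M_0+\beta'\Lambda M_N$, so the iterates are bounded.

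Let $M=\limsup_k\|x^k-x^*\|_u$. Since $s_{ij}(k)\to\infty$, we have $\limsup_q\|h_i^q\|\le\beta'u_iM$. Thus $M\le\beta'\Lambda M$, and $M=0$. □

**Theorem 2.** *Assume (1) and (2), and let $\sigma=(1+\theta)/(1-\theta)$. If $\beta\sqrt{1+\sigma^2}<1$, then every $\theta$-accurate iteration converges to $x^*$.*

**Proof.** If an inner loop with input $h$ takes the error $f$ to $f'$, then $\|f'\|\le\theta\|f\|+(1+\theta)\|h\|$. The errors at the ends of the loops are therefore bounded by $\|y^0\|+\sigma\sup\|h^q\|$, and their upper limit is at most $\sigma\limsup\|h^q\|$.

Within a loop, convexity in each eigendirection gives

$$\|R^qf+(I-R^q)h\|^2\le\|f\|^2+\|h\|^2 .$$

The proof of Theorem 1 now applies with $\sqrt{1+\sigma^2}$ in place of $\Lambda$. □

If only the results of completed loops are read, the same argument needs just $\beta\sigma<1$. This is the condition in [8, Lemma 1].

For in-order iterations we replace the supremum by a norm that monotone changes of time cannot increase. Put

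$$V_\nu(f)=\sup_{-1\le q_0\le\dots\le q_\nu}\ \sum_{a=1}^\nu\|f^{q_a}-f^{q_{a-1}}\|,\qquad |f|=\sup_{\nu\ge1}\nu^{-1/2}V_\nu(f).$$

Note that $V_\nu(f)\le\operatorname{TV}(f)$ and $V_\nu(f)\le2\nu\sup_q\|f^q\|$.

**Lemma 2.** *If $R$ satisfies (2), then $|Th|\le\Gamma|h|$, where $\Gamma=17+20\ln\Lambda$.*

**Proof.** Assume $|h|\le1$. For each integer $l$, define a step sequence $g_l$ starting from $g_l^{-1}=0$. Set $g_l^q=g_l^{q-1}$ if $\|h^q-g_l^{q-1}\|\le2^{-l}$, and $g_l^q=h^q$ otherwise.

The jumps of $g_l$ are consecutive increments of $h$, each larger than $2^{-l}$. The sizes of the first $\nu$ jumps sum to at most $\sqrt\nu$. Hence $g_l$ has fewer than $4^l$ jumps, and

$$\operatorname{TV}(g_l)\le2^l,\qquad \sup_q\|h^q-g_l^q\|\le2^{-l}. \tag{6}$$

The sequence $d_l=g_l-g_{l-1}$ starts at zero, has at most $\frac54\,4^l$ jumps, and is bounded by $3\cdot2^{-l}$. Its values $v_1,v_2,\dots$ on its intervals of constancy thus satisfy $\sum_t\|v_t\|^2\le45/4$.

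Work in an orthonormal eigenbasis of $R$, and fix a coordinate $j$. Along any increasing sequence of indices, each interval of constancy takes part in at most two nonzero increments. The squared increments of coordinate $j$ of $d_l$ therefore sum to at most $4\sum_tv_{t,j}^2$.

Coordinate $j$ of $Td_l$ is a convex combination of shifts of coordinate $j$ of $d_l$, with weights $(1-r_j)r_j^a$, where $r_j$ is the eigenvalue. It obeys the same bound. Summing over $j$ and applying the Cauchy–Schwarz inequality gives

$$V_\nu(Td_l)\le\sqrt{45\,\nu}\qquad\text{for all }\nu,\ l. \tag{7}$$

Given $\nu$, let $p=\lfloor\log_2(\sqrt\nu/\Lambda)\rfloor$ and $p'=\lceil\log_2(\sqrt\nu\,\Lambda)\rceil$, and write

$$h=g_p+\sum_{l=p+1}^{p'}d_l+(h-g_{p'}).$$

We apply (5) and (6) to the first and last terms, and (7) to the others. This yields

$$V_\nu(Th)\le\Lambda2^p+(p'-p)\sqrt{45\nu}+2\nu\Lambda2^{-p'}\le\sqrt\nu\,\big(3+\sqrt{45}\,(2+2\log_2\Lambda)\big)\le\Gamma\sqrt\nu .\qquad\square$$

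**Theorem 3.** *Assume (1) and (2). If $\beta\Gamma<1$, then every in-order iteration converges to $x^*$.*

**Proof.** Stop the iteration at time $N$ and continue the sequences $y_i$, $h_i$ by their last values. Because the data are read in order, (1) gives $|h_i|\le\sum_jL_{ij}|y_j|$. By (4) and Lemmas 1 and 2,

$$|y_i|\le(1+\Lambda)\|y_i^0\|+\Gamma\sum_jL_{ij}|y_j| .$$

Since $\rho(\Gamma L)<1$, the finite numbers $|y_i|$ are bounded independently of $N$.

A sequence that is not Cauchy has, for some $\varepsilon>0$, arbitrarily long chains of increments exceeding $\varepsilon$. Its norm $|\cdot|$ is then infinite. Hence $x^k$ converges to some $x^\infty$, and $h_i^q$ converges to $h_i^\infty=H_i(x^\infty)-x_i^*$. The last inequality in (5), applied to $y_i-h_i^\infty$ and $h_i-h_i^\infty$, gives $x^\infty=H(x^\infty)$. □

**Remark 2.** We have $\Gamma=10\ln\ln\kappa+O(1)$. With these constants, Theorem 3 improves on Theorem 1 only for extremely large $\kappa$. Its purpose is to identify the order of the threshold.

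With bounded delays, the inner condition number disappears from the criterion.

**Theorem 4.** *Assume (1) and (2), with any $\kappa$, and let $\tau\ge2$. If $\beta\sqrt{e\ln(2\tau)}<1$, then every $\tau$-bounded iteration converges to $x^*$.*

**Proof.** Let $p=2\ln(2\tau)>2$. For a nonnegative sequence $g$, put $(Mg)_l=\sup_{\nu\ge1}(g_l+\dots+g_{l+\nu-1})/\nu$. The Hardy–Littlewood maximal theorem [15] states that $\|Mg\|_{\ell^s}\le\frac s{s-1}\|g\|_{\ell^s}$ for $s>1$.

The decreasing weights $(1-r)r^a$ are a convex combination of uniform distributions on initial intervals. Jensen's inequality in an eigenbasis of $R$ therefore gives

$$\sum_qg_q\|(Th)^q\|^2\le\sum_{l,j}(h^l_j)^2\sum_{a\ge0}(1-r_j)r_j^a\,g_{l+1+a}\le\sum_l\|h^l\|^2(Mg)_{l+1}.$$

Taking $s$ conjugate to $p/2$, we obtain $\|Th\|_{\ell^p}\le\sqrt{p/2}\,\|h\|_{\ell^p}$.

Each value $y_j^q$ remains current for at most $\tau$ time indices, so $P_i$ uses it at most $2\tau$ times. Thus, over any finite horizon, $\|h_i\|_{\ell^p}\le(2\tau)^{1/p}\sum_jL_{ij}\|y_j\|_{\ell^p}$. Since $(2\tau)^{1/p}\sqrt{p/2}=\sqrt{e\ln(2\tau)}$, we get

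$$\|y_i\|_{\ell^p}\le\|(R_i^qy_i^0)_{q\ge0}\|_{\ell^p}+\sqrt{e\ln(2\tau)}\sum_jL_{ij}\|y_j\|_{\ell^p}.$$

The resulting bound is independent of the horizon. So $y_i\in\ell^p$, and $y_i^q\to0$. □

## 4. Application to linear systems

Consider $Ax=c$, where the diagonal blocks $A_{ii}$ are symmetric positive definite, and use the norms $\|z\|_i^2=z^TA_{ii}z$. The block Jacobi operator $H$ satisfies the inequality in (1) with

$$L_{ii}=0,\qquad L_{ij}=\|A_{ii}^{-1/2}A_{ij}A_{jj}^{-1/2}\|_2\quad(i\ne j). \tag{8}$$

Let the $B_i$ be symmetric, with $A_{ii}\preceq B_i\preceq\kappa A_{ii}$. Examples are symmetric Gauss–Seidel and sufficiently damped Jacobi or Richardson iterations. The inner step

$$x_i\leftarrow x_i+B_i^{-1}\Big(c_i-A_{ii}x_i-\sum_{j\ne i}A_{ij}\tilde x_j\Big)$$

has the form (3), and $R_i=I-B_i^{-1}A_{ii}$ satisfies (2). Theorems 1–4 therefore apply with $\beta=\rho(L)$, without any sign condition on $A$.

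**Remark 3.** Consider an elliptic system with bilinear form $\sum_{i,j}\int a_{ij}\nabla v_j\cdot\nabla w_i$ and Dirichlet conditions. Assume that the coefficients are bounded, that the $a_{ii}$ are uniformly positive, and that $|a_{ij}|\le\hat L_{ij}\sqrt{a_{ii}a_{jj}}$ for $i\ne j$, with $\hat L_{ii}=0$. Assign one field to each processor. By the Cauchy–Schwarz inequality, every conforming finite element discretization has $L\le\hat L$. Theorem 4 then gives a convergence condition independent of the mesh and of the polynomial degree.

If $A$ is symmetric positive definite and $b=2$, then (8) always gives $\beta<1$. With exact block solves, every asynchronous iteration then converges. All our counterexamples are of this kind:

$$A=\begin{pmatrix}I&-C\\-C^T&I\end{pmatrix},\qquad c=0,\qquad B_i=(I-R_i)^{-1},\qquad \|C\|_2\le\beta<1, \tag{9}$$

with diagonal $R_i$. The block norms are Euclidean, $H_1(x)=Cx_2$, $H_2(x)=C^Tx_1$, and $x^*=0$. In the variables $B_i^{1/2}x_i$, the method is block gradient descent with unit step on a convex quadratic.

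## 5. Divergence results

We begin with messages read in arbitrary order. In (9), let $C=\beta Q$ with $Q$ orthogonal of order $d$, and let $R_1=R_2=R$. Put $Q_1=Q$ and $Q_2=Q^T$. Fix integers $0=t_0<t_1<\dots<t_{p-1}$, put $t_p=\infty$ and $R^\infty=0$, and define

$$W_a=R^{t_{a-1}}-R^{t_a},\qquad a=1,\dots,p.$$

Let $v_1,\dots,v_p$ be values already written by the other processor. In a *program*, $P_i$ performs $t_*$ steps with data $v_p$, and then $t_a-t_{a-1}$ steps with data $v_a$ for $a=p-1,\dots,1$. Starting from $x_i$, the result is

$$\beta\sum_{a=1}^pW_aQ_iv_a+R^{t_*+t_{p-1}}(x_i-\beta Q_iv_p). \tag{10}$$

The remainder in (10) is as small as we wish when $t_*$ is large.

For a finite set $\mathcal K$, let $\omega_{\mathcal K}(z)=\max_{v,v'\in\mathcal K}\langle z,v-v'\rangle$. The vectors $v_a\in\mathcal K$ can be chosen independently. So for each $z$ there are two programs with data in $\mathcal K$ whose results $v^\pm$ satisfy

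$$\langle z,v^+-v^-\rangle\ge\beta\sum_a\omega_{\mathcal K}(Q_i^TW_az)-2\eta\|z\|, \tag{11}$$

where $\eta$ bounds the norms of their remainders.

**Lemma 3.** *Let $G$ be a nonempty set of unit vectors, and let $\beta\mu>1$. Suppose that, for every $z\in G$ and $i=1,2$,*

$$\sum_{a:\ Q_i^TW_az\in\mathbb R_+G}\|W_az\|\ge\mu .$$

*Then some iteration (3) is unbounded.*

**Proof.** We apply one schedule to the $d$ initial vectors $(0,e_\nu)$. First, $P_2$ performs a long loop with data $0$. Its initial and final values form generation $0$. Then the processors take turns. Generation $l$ consists of the results of one program for each $p$-tuple of members of generation $l-1$. This schedule is admissible, because each generation uses only the preceding one.

Let $\mathcal K_l^\nu$ be generation $l$ for the $\nu$th initial vector, and put

$$c_l=\inf_{z\in G}\sum_\nu\omega_{\mathcal K_l^\nu}(z).$$

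A sufficiently long first loop gives $c_0\ge\frac12$. Fix $\mu'\in(1/\beta,\mu)$. Summing (11) over $\nu$, with all remainders small enough, gives $c_l\ge\beta\mu'c_{l-1}$. Thus $c_l\to\infty$, and one of the $d$ iterations is unbounded. □

**Theorem 5.** *For every $\varepsilon'>0$ and all sufficiently large $\kappa$, there is a system (9) satisfying (2), with $\beta\le(2+\varepsilon')/\sqrt{\ln\kappa}$, that has an unbounded iteration.*

**Proof.** Fix $\varepsilon\in(0,1/5)$. We take $\kappa$ large and then $d$ large. Put $\ell=\ln\kappa$ and $\alpha=\sqrt\ell/2$. Let $I-R$ have the eigenvalues $\kappa^{-j/d}$, $j=1,\dots,d$. Take $p-1=\lfloor\kappa/\ell\rfloor$ and $t_a=a$ for $a<p$. Then $W_a=R^{a-1}(I-R)$ for $a<p$, and by Lemma 1

$$F(z):=\sum_{a<p}\|W_az\|\le2\alpha\|z\| .$$

We use two standard facts [23]. For a $K$-Lipschitz function $f$ on the unit sphere of $\mathbb R^d$ with uniform measure, $\Pr(|f-\mathbb Ef|\ge\delta K)\le2e^{-c\delta^2d}$, where $c>0$ is absolute. For $\delta<1$, the unit sphere of a $k$-dimensional space has a $\delta$-net with at most $(3/\delta)^k$ points.

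For $z$ uniform on the sphere and $a<p$,

$$\lim_{d\to\infty}\mathbb E\|W_az\|^2=\frac1\ell\int_{1/\kappa}^1\lambda(1-\lambda)^{2a-2}\,d\lambda\ge\frac1\ell\Big(\frac1{4a^2}-\frac1{2\kappa^2}\Big)\ge\frac{1-2/\ell^2}{4a^2\ell}.$$

The variance of $\|W_az\|$ is $O(1/d)$, and $\sum_{a<p}1/a\sim\ell$. Hence $\mathbb EF\ge(1-\varepsilon/2)\alpha$.

Let $E_a$ be spanned by the eigenvectors of $I-R$ whose eigenvalues satisfy $1/\ell\le a\lambda\le\ell$. Then $\dim E_a\le1+2d(\ln\ell)/\ell$. For the other eigenvalues, $\lambda(1-\lambda)^{a-1}\le1/(a\ell)$. This is clear if $a\lambda<1/\ell$, and if $a\lambda>\ell$ it follows from $\lambda(1-\lambda)^{a-1}\le e\lambda e^{-a\lambda}\le e\ell e^{-\ell}/a$. Consequently,

$$\sum_{a<p}\operatorname{dist}(W_az,E_a)\le\|z\|. \tag{12}$$

Choose $Q$ at random from Haar measure, and take $\delta$-nets of the unit spheres of the $E_a$, with $\delta=\varepsilon/8$. The probability that $F(Q_i^Tv)<\mathbb EF-2\alpha\delta$ for some net point $v$ and some $i$ is at most

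$$4p\,(3/\delta)^{1+2d(\ln\ell)/\ell}\,e^{-c\delta^2d}.$$

For large fixed $\kappa$, this tends to zero as $d\to\infty$. So there is a $Q$ with

$$F(Q_i^Tv)\ge(1-\varepsilon)\alpha\|v\|\qquad\text{for all }v\in E_a,\ a<p,\ i=1,2. \tag{13}$$

Let $G$ be the nonempty set of unit vectors with $F(z)\ge(1-4\varepsilon)\alpha$. Given $z\in G$, call $a<p$ *good* if $\operatorname{dist}(W_az,E_a)\le\varepsilon\|W_az\|$. For good $a$, (13) gives

$$F(Q_i^TW_az)\ge\big((1-\varepsilon)^2-2\varepsilon\big)\alpha\|W_az\|\ge(1-4\varepsilon)\alpha\|W_az\|,$$

so $Q_i^TW_az\in\mathbb R_+G$. By (12), the other indices contribute at most $1/\varepsilon$ to $F(z)$. Lemma 3 thus applies with $\mu=(1-5\varepsilon)\alpha$ when $\kappa$ is large. Since $\varepsilon$ was arbitrary, the theorem follows. □

**Theorem 6.** *For every $\beta\in(1/\sqrt2,1)$ and every $\theta\in(0,1)$, there is a $4\times4$ system (9) with an unbounded $\theta$-accurate iteration.*

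**Proof.** Take

$$Q=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad R=\operatorname{diag}(0,1-1/\kappa),\qquad p=2,\quad t_1=1.$$

Let $G$ consist of the unit vectors whose two coordinates have modulus at least $1/\sqrt2-\varepsilon$. For $z\in G$, the vector $W_2z=Rz$ is parallel to $e_2$. The direction of $W_1z=(z_1,z_2/\kappa)$ tends to $\pm e_1$, uniformly on $G$, as $\kappa\to\infty$.

For large $\kappa$, both $QW_1z$ and $QW_2z$ therefore lie in $\mathbb R_+G$. Moreover,

$$\|W_1z\|+\|W_2z\|\ge(2-1/\kappa)(1/\sqrt2-\varepsilon)>1/\beta$$

when $\varepsilon$ is small and $\kappa$ is large. So Lemma 3 applies.

Here a program consists of one long inner loop followed by the first step of a second loop. After this intermediate value has been written, let the second loop run until it too is $\theta$-accurate. This does not affect Lemma 3, because a program may start from any value. □

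**Remark 4.** The inner loops in Theorem 6 can be made as accurate as we wish. The norm constraint in [8, Theorem 2] therefore cannot be dropped, and it does not follow from contraction and accurate inner solves.

**Theorem 7.** *There is an absolute constant $c_0$ such that, for all large $\tau$, some system (9) with $\beta\le c_0/\sqrt{\ln\tau}$ has an unbounded $\tau$-bounded iteration.*

**Proof.** Let $d\ge64$ be a power of two, and let $\beta=3/\sqrt d$. Let $Q$ be the symmetric orthogonal Hadamard matrix with entries $\pm d^{-1/2}$. With $S=32$, take

$$I-R=\operatorname{diag}(S^{-2j})_{j=1}^d,\qquad\kappa=S^{2d},\qquad p=d,\qquad t_a=S^{2a+1}\ \ (1\le a<d),\qquad t_*=\kappa^2 .$$

We use $1-t\lambda\le(1-\lambda)^t\le1/(t\lambda)$. The diagonal entries $w_{aj}$ of $W_a$ then satisfy $w_{aa}\ge15/16$ and $0\le w_{aj}\le S^{1-2|a-j|}$ for $j\ne a$. So the off-diagonal row and column sums of $(w_{aj})$ are below $1/15$.

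Let $G=\{z:1\le|z_j|\le2\text{ for all }j\}$. For $z\in G$, every entry of $\sqrt d\,QW_az$ has modulus within $2/15$ of $w_{aa}|z_a|$. Hence

$$QW_az=\vartheta z'\quad\text{for some }z'\in G,\ \ \vartheta\ge\frac4{5\sqrt d}. \tag{14}$$

Also, for any vector $v$,

$$\sum_a|\langle QW_az,v\rangle|\ge\Big(\frac{15}{16}-\frac1{15}\Big)\sum_j|z_j(Qv)_j|\ge\frac45\|v\|. \tag{15}$$

It suffices to show that any state $x$ of Euclidean norm 1 can be taken to norm at least 2 in $e^{O(d)}$ steps, using both processors and no older data. Repeating this gives an unbounded iteration with $\tau=e^{O(d)}$.

We run the following schedule and stop as soon as the norm reaches 2. Suppose that it never does. Then the remainders in (10) are at most $\eta=4e^{-\kappa}$.

Since $\|Ax\|\ge5/8$, some $i$ satisfies $\|x_i-H_i(x)\|\ge5/(8\sqrt2)$. This processor performs $t_*$ steps with the current data. Its initial and final values form generation 0, and they differ by at least $2/5$. The norm of the state is at most $1+\beta$ during these steps, so the other processor will be used as well.

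Let $D=\log_2d+5$, and let $G_D$ consist of one vector of $G$. Let $G_{l-1}$ consist of the vectors $z'$ in (14), for $z\in G_l$ and $1\le a\le d$. For $l=1,\dots,D$, the processors take turns. They form generation $\mathcal K_l$ by executing the two programs in (11) for each $z\in G_l$, with $\mathcal K=\mathcal K_{l-1}$.

Put $c_l=\min_{z\in G_l}\omega_{\mathcal K_l}(z)$. By (15) and (14), respectively,

$$c_1\ge\tfrac8{25}\beta-4\sqrt d\,\eta\ge\tfrac14\beta,\qquad c_l\ge\tfrac{12}5c_{l-1}-4\sqrt d\,\eta\ge2c_{l-1}.$$

Thus $c_D\ge12\sqrt d$. But values of norm below 2 have $c_D\le8\sqrt d$, a contradiction. The whole schedule has $O(\kappa^2d^D)=e^{O(d)}$ steps. □

The preceding constructions return to old values, which an in-order iteration cannot do. Instead, we shall amplify a whole sequence of values as it passes from one processor to the other.

Write the two blocks in (9) as $y=(y_0,\dots,y_m)$ and $x=(x_1,\dots,x_m)$. We first use idealized *moves*, with data $\tilde x$ or $\tilde y$ from the other processor:

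* $X_s$, for $0\le s\le m$, replaces $x_l$ by $(C^T\tilde y)_l$ for all $l\le s$;
* $Y_s$, for $-1\le s\le m$, replaces $y_j$ by $(C\tilde x)_j$ for all $j>s$.

**Lemma 4.** *For small $\beta$ there are integers $m,N\le e^{(16+o(1))/\beta}$ and a matrix $C$ with $\|C\|_2\le\beta$ that have the following property. From every state $(y,x)$ of norm 1, some sequence of at most $N$ moves leads to $\|x\|\ge4$. The sequence involves both processors, reads its data in order, and uses no older values.*

**Proof.** Put

$$\alpha=\beta/4,\qquad r=\lceil e^{8/\beta}\rceil,\qquad \nu=9r^2,\qquad t=\lceil2\log_2\nu\rceil,\qquad m=2\nu(t+2),\qquad N=(2t+2)m .$$

Let $\varphi$ be the odd function on $\mathbb Z$ with $\varphi(i)=\max(1/i-1/\nu,0)$ for $i\ge1$. Define

$$C_{jl}=\alpha\varphi(j-l)\quad(1\le j,l\le m),\qquad C_{0l}=\alpha/\sqrt m .$$

The modulus of the Fourier symbol of $\varphi$ is twice that of a Fejér mean of $\sum_{i\ge1}\sin(i\xi)/i$. It is therefore at most $\pi$, and $\|C\|_2\le\alpha\sqrt{\pi^2+1}\le\beta$.

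*Step 1: one round.* A *train with profile $f$* is a sequence of values $x^{s_0},\dots,x^{s_1}$, produced in this order, such that

$$x^s-x^{s-1}=\sum_{p\ge0}\big(f(p)-f(p-1)\big)e_{s-p}\qquad(s_0<s\le s_1).$$

Here $f(-1)=0$, the function $f$ is constant for $p\ge\nu$, and $\nu\le s_0<s_1\le m-\nu$.

Given a train, $P_1$ executes $Y_0$ with data $x^{s_0}$. It then executes $Y_s$ with data $x^s$ for $s=s_0+1,\dots,s_1$. Denote the results by $y^{s_0},\dots,y^{s_1}$. Just before the move $Y_s$, the components $j>s-1$ of $y$ agree with those of $Cx^{s-1}$. Summation by parts thus gives

$$y^s-y^{s-1}=\alpha\sum_{j\ge1}g(j)e_{s+j},\qquad g(j)=\sum_{p\ge0,\ j+p<\nu}\frac{f(p)}{(j+p)(j+p+1)} . \tag{16}$$

Next, $P_2$ executes $X_m$ with data $y^{s_0}$, and then $X_s$ with data $y^s$ for $s=s_0+1,\dots,s_1$. Denote the results by $\hat x^s$. For all integers $i$ and $p$, set

$$\Phi(i)=\sum_{i'>i}\varphi(i'),\qquad \hat f(p)=-\alpha^2\sum_{j\ge1}g(j)\Phi(j+p).$$

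Since $\varphi$ is odd, $\Phi(i)=0$ for $|i|\ge\nu$. Hence $\hat f(p)=0$ for $p\ge\nu$ and for $p\le-2\nu$. Applying $C^T$ to (16) and summing over $s$, we find

$$\hat x^s_l=(C^Ty^{s_0})_l+\mathbf 1_{l\le s}\big(\hat f(s-l)-\hat f(s_0-l)\big).$$

When $s\ge s_0+2\nu$, the term $\mathbf 1_{l\le s}\hat f(s_0-l)$ equals $\hat f(s_0-l)$ and does not depend on $s$. Therefore $\hat x^{s_0+2\nu},\dots,\hat x^{s_1}$ is a train whose profile is $\hat f$ restricted to $p\ge0$. All data have been read in order.

Suppose that $f$ has constant sign and that $|f(p)|\ge\zeta$ for $0\le p<r$. Then $g$ and the new profile have constant signs. For $1\le j\le r$ and $0\le p<r$,

$$|g(j)|\ge\zeta\Big(\frac1j-\frac1{j+r}\Big)\ge\frac\zeta{2j},\qquad \Phi(j+p)\ge\Phi(2r)\ge\ln\frac{\nu+1}{2r+1}-1\ge\ln r .$$

Consequently,

$$|\hat f(p)|\ge\tfrac12\alpha^2\zeta\ln^2r\ge2\zeta\qquad(0\le p<r). \tag{17}$$

*Step 2: amplifying one state.* Let $z_0$ be the state with $y_0=1$ and all other components zero. From $z_0$, the moves $X_1,\dots,X_m$ with the current data produce a train with constant profile $\alpha/\sqrt m$. Take $s_0=\nu$ and $s_1=m-\nu$, and perform $t$ rounds. This is possible because $\nu+2\nu t<m-\nu$. By (17), the last two values of $x$ differ by at least $2^t\alpha/\sqrt m$.

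This schedule can be applied to any initial state. Let $M^+$ and $M^-$ be the linear maps that give the final $x$ with and without the last move. We have shown that

$$\|(M^+-M^-)z_0\|\ge2^t\alpha/\sqrt m. \tag{18}$$

*Step 3: arbitrary states.* We use an irreducibility argument of the kind familiar for joint spectral radii [16]. A move with current data is a linear map of the state. The differences $X_l-X_{l-1}$ and $Y_{j-1}-Y_j$ are exactly the maps $E_\iota=-e_\iota e_\iota^TA$, where $\iota$ ranges over the $2m+1$ components of the state.

For a unit state $z$, some $\iota$ satisfies $|(Az)_\iota|\ge(1-\beta)/\sqrt{2m+1}$. Moreover, $E_{\iota'}e_\iota=-A_{\iota'\iota}e_{\iota'}$. Each $y_j$ with $j\ge1$ is coupled to a neighbouring $x_l$ with weight at least $\alpha/2$, and each $x_l$ is coupled to $y_0$ with weight $\alpha/\sqrt m$. For $\beta\le\frac12$, some product $E$ of at most three maps $E_\iota$ thus gives $Ez=\zeta z_0$ with $|\zeta|\ge\alpha^2/(8m)$.

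By (18),

$$\|(M^+-M^-)Ez\|\ge\frac{2^t\alpha^3}{8m^{3/2}}\ge64$$

for small $\beta$, since $2^t\ge\nu^2$, $m=O(\nu\ln\nu)$ and $\alpha\ge2/\ln r$. On expansion, $(M^+-M^-)E$ is a signed sum of at most 16 maps. Each is realized by an in-order sequence of at most $N$ moves, and one of them gives $\|x\|\ge4$. □

**Theorem 8.** *For every $\varepsilon>0$ and all sufficiently large $\kappa$, there is a system (9) satisfying (2), with $\beta\le(32+\varepsilon)/\ln\ln\kappa$, that has an unbounded in-order iteration.*

**Proof.** Take $C$, $m$ and $N$ from Lemma 4, and put $S=4^N$. Let

$$I-R_1=\operatorname{diag}\big(S^{-2(m+1-j)}\big)_{j=0}^m,\qquad I-R_2=\operatorname{diag}\big(S^{-2l}\big)_{l=1}^m .$$

Every nontrivial move updates the $a$ components of a block that have the largest entries in $I-R_i$, for some $a\ge1$. Replace this move by $S^{2a+1}$ inner steps with fixed data. The matrix $R_i^{S^{2a+1}}$ is within $1/S$ of the projection onto the remaining components.

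Start from a unit state. After $k$ moves, all idealized block values have norm at most $2^k$. The largest difference $\delta_k$ between actual and idealized values satisfies

$$\delta_{k+1}\le2\delta_k+2^{k+1}/S,\qquad\delta_0=0.$$

Hence $\delta_N\le N2^N/S\le1$, and the actual final state has norm at least 3. Repeating the construction from each new state gives an admissible in-order iteration that is unbounded.

The inner condition number is $\kappa_0=S^{2(m+1)}$. Thus $\ln\ln\kappa_0=\ln(mN)+O(1)\le(32+o(1))/\beta$ as $\beta\to0$. For $\beta=(32+\varepsilon)/\ln\ln\kappa$ and large $\kappa$, we have $\kappa_0\le\kappa$. □

Combining Theorems 1–4 with Theorems 5–8 gives the results announced in Section 1.

**Corollary 1.** *For the iterations (3) under assumptions (1) and (2), as $\kappa\to\infty$,*

$$\beta_{\rm all}(\kappa)=\frac{2+o(1)}{\sqrt{\ln\kappa}},\qquad \frac{1/10-o(1)}{\ln\ln\kappa}\le\beta_{\rm ord}(\kappa)\le\frac{32+o(1)}{\ln\ln\kappa}.$$

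*Moreover, $\beta_{\rm bd}(\tau)=\Theta(1/\sqrt{\ln\tau})$ as $\tau\to\infty$, and $\beta_{\rm acc}(\theta)\to1/\sqrt2$ as $\theta\to0$. The same statements hold when the classes are restricted to symmetric positive definite linear systems with two blocks.*

**Remark 5.** These are worst-case thresholds. Additional structure, such as the M-matrix property, can give convergence far beyond them. For $\beta_{\rm ord}$ and $\beta_{\rm bd}$ we have determined the order of magnitude, but not the leading constant.

## References

[1] J.-B. Baillon, Caractère borné de certains générateurs de semi-groupes linéaires dans les espaces de Banach, C. R. Acad. Sci. Paris Sér. A 290 (1980) 757–760.

[2] G. Baudet, Asynchronous iterative methods for multiprocessors, J. Assoc. Comput. Mach. 25 (1978) 226–244.

[3] J. Bergh, J. Peetre, On the spaces $V_p$ $(0<p\le\infty)$, Boll. Un. Mat. Ital. (4) 10 (1974) 632–648.

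[4] D. Bertsekas, J. Tsitsiklis, Parallel and Distributed Computation: Numerical Methods, Prentice-Hall, Englewood Cliffs, NJ, 1989.

[5] E. Carson, Y. Ma, Asynchronous Jacobi and randomized Gauss–Seidel methods in shared and distributed memory: a unified convergence-rate analysis, arXiv:2609.15605, 2026.

[6] D. Chazan, W. Miranker, Chaotic relaxation, Linear Algebra Appl. 2 (1969) 199–222.

[7] D. El Baz, On parallel or distributed asynchronous iterations with unbounded delays and possible out of order messages or flexible communication for convex optimization problems and machine learning, arXiv:2210.04626, 2022.

[8] D. El Baz, A. Frommer, P. Spiteri, Asynchronous iterations with flexible communication: contracting operators, J. Comput. Appl. Math. 176 (2005) 91–103.

[9] C. Fefferman, E.M. Stein, Some maximal inequalities, Amer. J. Math. 93 (1971) 107–115.

[10] H.R. Feyzmahdavian, M. Johansson, Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees, arXiv:2109.04522, 2021.

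[11] A. Frommer, D. Szyld, Asynchronous two-stage iterative methods, Numer. Math. 69 (1994) 141–153.

[12] A. Frommer, D. Szyld, Asynchronous iterations with flexible communication for linear systems, Calculateurs Parallèles 10 (1998) 421–429.

[13] A. Frommer, D. Szyld, On asynchronous iterations, J. Comput. Appl. Math. 123 (2000) 201–216.

[14] C. Gupta, S. Balakrishnan, A. Ramdas, Path length bounds for gradient descent and flow, arXiv:1908.01089, 2019.

[15] G.H. Hardy, J.E. Littlewood, A maximal theorem with function-theoretic applications, Acta Math. 54 (1930) 81–116.

[16] R. Jungers, The Joint Spectral Radius: Theory and Applications, Springer, Berlin, 2009.

[17] S. Kwapień, A. Pełczyński, The main triangle projection in matrix spaces and its applications, Studia Math. 34 (1970) 43–68.

[18] J.C. Miellou, D. El Baz, P. Spiteri, A new class of asynchronous iterative algorithms with order intervals, Math. Comp. 67 (1998) 237–255.

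[19] V.D. Milman, G. Schechtman, Asymptotic Theory of Finite Dimensional Normed Spaces, Lecture Notes in Mathematics 1200, Springer, Berlin, 1986.

[20] M. Mirek, E.M. Stein, P. Zorin-Kranich, Jump inequalities via real interpolation, Math. Ann. 376 (2020) 797–819.

[21] P. Oswald, On the convergence rate of SOR: a worst case estimate, Computing 52 (1994) 245–255.

[22] M. Ubl, M.T. Hale, Totally asynchronous large-scale quadratic programming: regularization, convergence rates, and parameter selection, arXiv:2006.09144, 2020.

[23] R. Vershynin, High-Dimensional Probability, Cambridge University Press, Cambridge, 2018.
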